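# A Short Convergence Proof for Follower Agnostic Learning in Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the convergence theorem of Maheshwari, Cheng, Sastry, Ratliff and Mazumdar for follower agnostic learning in Stackelberg games. The proof telescopes one inequality that holds on every sample path. It needs no smoothed objective, no bias–variance decomposition and no unrolled error recursion. For the same algorithm and step sizes, it also gives a stronger result. The error caused by inexact followers is linear rather than cubic in the leader's dimension, and two hypotheses can be dropped: stability of the followers' updates and the upper bound on the step size.

## 1 INTRODUCTION

In a Stackelberg game, a *leader* chooses $x\in\mathbb R^d$, the *followers* settle at an equilibrium $S(x)$, and the leader pays the *hyper-objective*

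$$\tilde f(x):=f(x,S(x)).$$

Maheshwari et al. [MCS+24] study a leader who knows nothing about the followers' game. In each round, the leader announces two nearby strategies, lets the followers adapt to each for $K$ steps, and moves according to the difference in cost. Their main result [MCS+24, Theorem 1] is that after $T$ rounds

$$\min_{t\in[T]}\mathbb E\|\nabla\tilde f(x_t)\|^2\le\tilde O\left(\frac d{\sqrt T}+\frac{\alpha}{1-\alpha}\,d^3\Big(1+\frac1{\sqrt T}\Big)\right),\tag{1}$$

where $\alpha<1$ measures how much of the followers' error survives $K$ steps.

The difficulty is a feedback loop. The followers' lag corrupts the leader's step, and that step moves the equilibrium and creates new lag. The original proof introduces a smoothed objective, computes its gradient by Stokes' theorem, and splits the estimation error into three vectors. It breaks the loop with a stability assumption, unrolls two coupled recursions, and estimates the resulting double sums. This raises a question:

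> *Can the rate be proved without ever solving for the followers' lag?*

We show that it can, using three observations.

1. The leader moves along a single direction in each round, so the estimation error is a single scalar.
2. Under the prescribed step sizes, the cost of the lag in one round is at most a time-independent multiple of its square. When that multiple is at most one, the cost telescopes.
3. When the multiple exceeds one, the theorem already follows from the Lipschitz continuity of $\tilde f$.

The resulting bound is $\tilde O(d/\sqrt T+\alpha d)$, which implies (1). The separate statement on saddle points in [MCS+24, Theorem 2] is not considered here.

### 1.1 Related works

**Learning in Stackelberg games.** The model, the algorithm and the bound (1) are due to [MCS+24], and we know of no other proof of (1). Our one-step estimates of the response error and of the warm start have counterparts there. Cianchi, Sanjab and Grammatico [CSG26] carry the three-term decomposition over to games with equilibrium selection, and their bound also has a term cubic in the dimension. Frankel et al. [FKD+25] give finite-time rates for stochastic games with learning followers.

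**Bilevel optimization.** Adding the squared lower-level error to the objective is a standard way to build a potential function. We take it from Chen, Sun and Yin [CSY21], who use derivatives of the lower-level problem. Qiu, Khanduri and Liu [QKL26] obtain an error floor linear in $d$ for a different, coordinate-wise algorithm. They assume a smooth approximate response of prescribed accuracy, so the feedback loop does not arise.

**Zeroth-order methods.** Treating a finite difference as a perturbed directional derivative is also an established idea [NS17, DGG18]. He et al. [HBH+22] meet a similar feedback loop in model-free control and handle it by smoothing and coupled recursions. Our contribution is to combine the directional view and the potential function along each sample path, with the case distinction above. No result from these works is used in the proof.

## 2 PROBLEM FORMULATION

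The leader's problem is

$$\min_{x\in\mathbb R^d,\ y\in Y} f(x,y)\quad\text{subject to}\quad y\in S(x):=\mathsf{SOL}(Y,G(x,\cdot)).\tag{SG}$$

Here $Y\subset\mathbb R^{d'}$ is convex and compact, and $S(x)$ consists of the $y\in Y$ with $\langle y'-y,G(x,y)\rangle\ge0$ for all $y'\in Y$.

**Assumption 1.**

1. Each function $f(x,\cdot)$ is $L_2$-Lipschitz.
2. The map $S$ is single-valued and $L_S$-Lipschitz.
3. The function $\tilde f$ is bounded below, is $\tilde L$-Lipschitz, and has an $\tilde\ell$-Lipschitz gradient.

The last item gives $\|\nabla\tilde f\|\le\tilde L$ and the usual Taylor bound

$$\big|\tilde f(x+u)-\tilde f(x)-\langle\nabla\tilde f(x),u\rangle\big|\le\tfrac{\tilde\ell}2\|u\|^2.\tag{2}$$

**Remark 1.** Apart from boundedness below, these conditions are a subset of [MCS+24, Assumption 1]. Boundedness below is implicit in that paper, whose proof uses $\min\tilde f$. It cannot be omitted, as a nonconstant linear $\tilde f$ shows.

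## 3 ALGORITHM AND ANALYSIS

We first recall the algorithm of [MCS+24] and then prove its convergence rate.

### 3.1 Algorithmic structure

**Followers' update.** Facing a strategy $x$ and starting from $y^{(0)}\in Y$, the followers run

$$y^{(k+1)}=H_k(y^{(k)};x),\qquad k=0,\dots,K-1.\tag{LL}$$

The maps $H_k$ are measurable, take values in $Y$, and are unknown to the leader.

**Algorithm.** Fix $x_0\in\mathbb R^d$ and $y_0^{(0)},\tilde y_0^{(0)}\in Y$. Round $t=0,1,\dots$ proceeds as follows.

1. Draw $v_t$ uniformly from the unit sphere, independently of the past, and put $\hat x_t=x_t+\delta_tv_t$.
2. Run (LL) at $\hat x_t$ from $y_t^{(0)}$ to obtain $y_t^{(K)}$. Run it at $x_t$ from $\tilde y_t^{(0)}$ to obtain $\tilde y_t^{(K)}$.
3. Update the leader's strategy by
$$x_{t+1}=x_t-d\eta_t\,s_tv_t,\qquad s_t:=\frac{f(\hat x_t,y_t^{(K)})-f(x_t,\tilde y_t^{(K)})}{\delta_t}.\tag{UL}$$
4. Warm start the next round with $y_{t+1}^{(0)}=\tilde y_{t+1}^{(0)}=\tilde y_t^{(K)}$.

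We define the followers' *lag* at the start of round $t$ as

$$e_t:=\max\big\{\|y_t^{(0)}-S(x_t)\|,\ \|\tilde y_t^{(0)}-S(x_t)\|\big\}.$$

### 3.2 Convergence to stationary points

We need only one property of the followers' updates.

**Assumption 2.** There is $q\ge0$ such that, for all $x\in\mathbb R^d$ and $y^{(0)}\in Y$, the iterates (LL) satisfy

$$\|y^{(K)}-S(x)\|\le q\,\|y^{(0)}-S(x)\|.$$

This covers both alternatives in [MCS+24, Assumption 3]:

- **(a)** Polynomial rate: $q^2=CK^{-\lambda}$, and $\alpha=CK^{-\lambda}$ in (1).
- **(b)** Exponential rate: $q=C\rho^K$ with $\rho\in[0,1)$, and $\alpha=\rho^K$ in (1).

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For any $\bar\eta,\bar\delta>0$, run the algorithm with*

$$\eta_t=\bar\eta\,(t+1)^{-1/2}d^{-1},\qquad\delta_t=\bar\delta\,(t+1)^{-1/4}d^{-1/2}.$$

*Then for every $T\ge1$,*

$$\min_{0\le t<T}\mathbb E\|\nabla\tilde f(x_t)\|^2\le\frac{\sum_{t<T}\eta_t\,\mathbb E\|\nabla\tilde f(x_t)\|^2}{\sum_{t<T}\eta_t}\le M\left(\frac{d\,(1+\log T)}{\sqrt T}+dq^2\right).\tag{3}$$

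*The constant $M$ depends only on $L_2,L_S,\tilde L,\tilde\ell,\bar\eta,\bar\delta$ and $\Delta:=\tilde f(x_0)-\inf\tilde f+e_0^2$.*

Theorem 1 implies (1) for every $\alpha\in[0,1)$. Indeed, $q^2=\alpha$ in case (a) and $q^2\le C^2\alpha$ in case (b), while $\alpha d\le\frac{\alpha}{1-\alpha}d^3$. Every quantity on which $M$ depends is also absorbed into the $\tilde O$ in [MCS+24]. If $[T]$ is read as $\{1,\dots,T\}$, apply (3) with $T+1$ and discard the term $t=0$, which carries less than $2/3$ of the weight.

**Corollary 1.** *The bound (3) is $\tilde O(d/\sqrt T)$ if $K\ge T^{1/(2\lambda)}$ in case (a), or if $K\ge\log T/(4|\log\rho|)$ in case (b).*

Both choices give $q^2=O(T^{-1/2})$. Unlike the thresholds in [MCS+24, Corollaries 1 and 2], they do not depend on $d$.

**Remark 2.** Theorem 1 requires neither $\bar\eta\le d/(2\tilde\ell)$ nor the stability condition [MCS+24, Assumption 2] that $y^{(K)}$ be Lipschitz in $x$. For example, it applies to $H_k(y;x)=S(x)+\theta(x)(y-S(x))$ for any measurable $\theta:\mathbb R^d\to[0,\rho]$. For this rule, $y^{(K)}$ need not even be continuous in $x$.

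**Proof of Theorem 1.** Write

$$h_t:=d\eta_t=\frac{\bar\eta}{\sqrt{t+1}},\qquad a_t:=\langle\nabla\tilde f(x_t),v_t\rangle.$$

Thus $a_t$ is the true slope that $s_t$ estimates. Lemma 1 below gives a constant $c$ such that, on every sample path,

$$\tilde f(x_{t+1})+e_{t+1}^2\le\tilde f(x_t)+c\,dq^2\,e_t^2-\frac{h_t}2a_t^2+c\,(h_t^2+q^2h_t).\tag{4}$$

If $c\,dq^2>1$, then $\|\nabla\tilde f\|^2\le\tilde L^2\le c\tilde L^2dq^2$ everywhere, and (3) follows.

If $c\,dq^2\le1$, then the potential $\tilde f(x_t)+e_t^2$ telescopes in (4), giving

$$\frac12\sum_{t<T}h_ta_t^2\le\Delta+c\sum_{t<T}h_t^2+cq^2\sum_{t<T}h_t.$$

Since $v_t$ is independent of $x_t$ and $\mathbb E[v_tv_t^\top]=I/d$, we have $\mathbb E[a_t^2]=\mathbb E\|\nabla\tilde f(x_t)\|^2/d$. Take expectations and divide by $\sum_{t<T}h_t$. The bounds $\sum_{t<T}h_t\ge\bar\eta\sqrt T$ and $\sum_{t<T}h_t^2\le\bar\eta^2(1+\log T)$ show that the weighted average in (3) is at most

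$$2d\left(\frac{\Delta+c\bar\eta^2(1+\log T)}{\bar\eta\sqrt T}+cq^2\right).\qquad\blacksquare$$

It remains to establish the one-step inequality.

**Lemma 1.** *In the setting of Theorem 1, there is $c>0$, depending only on $L_2,L_S,\tilde L,\tilde\ell,\bar\eta,\bar\delta$, such that (4) holds for every $t$ and every sequence of unit vectors $(v_t)$.*

The proof bounds the slope error $s_t-a_t$ and inserts that bound into (2). It is given in full in the Appendix.

## 4 CONCLUSIONS

The convergence rate of follower agnostic learning follows from one deterministic inequality and the identity $\mathbb E[vv^\top]=I/d$. The argument lowers the error floor from order $\alpha d^3$ to order $\alpha d$ under fewer assumptions. Since it uses nothing else about the distribution of the unit vectors $v_t$, it also covers a leader who probes one uniformly random coordinate per round. We leave open whether the factor $d$ in the error floor is necessary.

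## References

[CSG26] S. Cianchi, A. Sanjab and S. Grammatico. Induced Stackelberg equilibrium seeking via iterative Tikhonov regularization. arXiv:2604.26746, 2026.

[CSY21] T. Chen, Y. Sun and W. Yin. Tighter analysis of alternating stochastic gradient method for stochastic nested problems. arXiv:2106.13781, 2021.

[DGG18] P. Dvurechensky, A. Gasnikov and E. Gorbunov. An accelerated directional derivative method for smooth stochastic convex optimization. arXiv:1804.02394, 2018.

[FKD+25] E. Frankel, K. Kulkarni, D. Drusvyatskiy, S. Oh and L. J. Ratliff. Finite-time convergence rates in stochastic Stackelberg games with smooth algorithmic agents. *ICML*, PMLR 267:17575–17656, 2025.

[HBH+22] Z. He, S. Bolognani, J. He, F. Dörfler and X. Guan. Model-free nonlinear feedback optimization. arXiv:2201.02395, 2022.

[MCS+24] C. Maheshwari, J. Cheng, S. Sastry, L. Ratliff and E. Mazumdar. Follower agnostic learning in Stackelberg games. *IEEE CDC*, 222–228, 2024. Statements and numbering follow arXiv:2302.01421.

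[NS17] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17:527–566, 2017.

[QKL26] P. Qiu, P. Khanduri and J. Liu. Lower-level agnostic bilevel optimization. arXiv:2611.10223, 2026.

## Appendix A: Proof of Lemma 1

Fix $t$, drop the subscript from $a,s,e,h,\delta$, and put $r:=s-a$. The symbol $\lesssim$ hides a factor depending only on $L_2,L_S,\tilde L,\tilde\ell,\bar\eta,\bar\delta$.

**The slope error.** Assumption 2 and $\|S(\hat x_t)-S(x_t)\|\le L_S\delta$ give

$$\|\tilde y_t^{(K)}-S(x_t)\|\le qe,\qquad\|y_t^{(K)}-S(\hat x_t)\|\le q(e+L_S\delta).\tag{5}$$

Hence $s$ is within $L_2q(2e+L_S\delta)/\delta$ of the quotient $(\tilde f(\hat x_t)-\tilde f(x_t))/\delta$. By (2), this quotient is within $\tilde\ell\delta/2$ of $a$. Therefore $|r|\lesssim\delta+q+qe/\delta$. The step sizes satisfy $\delta^2=(\bar\delta^2/\bar\eta)\,h/d$, so

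$$hr^2\lesssim h^2+q^2h+dq^2e^2.\tag{6}$$

**The step.** Since $x_{t+1}=x_t-hsv_t$, the bounds (2) and (5) give

$$\tilde f(x_{t+1})\le\tilde f(x_t)-has+\tfrac{\tilde\ell}2h^2s^2,\qquad e_{t+1}=\|\tilde y_t^{(K)}-S(x_{t+1})\|\le qe+L_Sh|s|.$$

Add the square of the second inequality to the first, and use $-as=-a^2-ar\le\frac12(r^2-a^2)$. This yields

$$\tilde f(x_{t+1})+e_{t+1}^2-\tilde f(x_t)+\tfrac h2a^2\le\tfrac12hr^2+\big(\tfrac{\tilde\ell}2+2L_S^2\big)h^2s^2+2q^2e^2.$$

Finally, $|a|\le\tilde L$ and $h\le\bar\eta$ give $h^2s^2\le2\tilde L^2h^2+2\bar\eta\,hr^2$. By (6), the right-hand side above is therefore $\lesssim h^2+q^2h+dq^2e^2$, which is (4). $\blacksquare$
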